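\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\M}{\mathcal{M}}

\title{Tight Bounds for Black-Box Action Poisoning Attacks\\ Against Reinforcement Learning with Static Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action poisoning attacker replaces the actions of a reinforcement learning (RL) agent so that the agent learns a target policy. Liu and Lai showed that a white-box attacker can do this at cost $R/\Delta$ against every agent with regret $R$, where $\Delta$ is the gap between the target action and the worst action. Their black-box attack is almost as cheap, but its general guarantee requires the agent to have small \emph{dynamic} regret. We determine the price of a black-box attack when the agent has only the usual static regret guarantee. Consider episodic MDPs with $S$ states, $A$ actions and horizon $H$, in which no action makes an outcome more than $\chi$ times as likely as the target action does. We construct an agent with static regret $R$ against which every black-box attacker has worst-case cost plus loss
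$\Omega(R\,\chi\sqrt{S}AH^{5/2}/\Delta^3)$
over $K$ episodes, once $R$ and $K/R$ exceed a polynomial in the other parameters. We also give an attack that matches this bound up to logarithmic factors against all such agents. Thus the attacker's sample complexity multiplies the white-box cost instead of being added to it, and the number of states enters only through its square root.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent usually assumes that the action it selects is the action that is carried out. An adversary with access to the actuator can break this assumption without touching any reward or observation. Liu and Lai \citep{LL21} introduced such \emph{action poisoning} attacks for episodic Markov decision processes (MDPs). The attacker wants the agent to follow a target policy. Its cost is the number of actions it changes, and its loss is the number of steps at which the agent departs from the target.

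Suppose that everywhere some action is worse than the target action by at least $\Delta$. A white-box attacker knows this action. The $\alpha$-portion attack of \citep{LL21} replaces each non-target choice by the bad action with probability $\alpha$, and by the target action otherwise. The agent then faces a stationary MDP, and if its regret is $R$, the cost and loss are at most $R/(\alpha\Delta)$. A black-box attacker must learn the bad actions. The LCB-H attack of \citep{LL21} does so with $\alpha=1/H$, and over $T$ steps its cost and loss are roughly
\begin{equation}\label{eq:old}
\frac{HR}{\Delta}+\frac{SAH^4\log(SAT)}{\Delta^2}.
\end{equation}

These two results concern different agents. An attacker that learns makes the environment non-stationary, so $R$ in \eqref{eq:old} is a bound on dynamic regret. Liu and Lai list this among the limitations of their work. Standard RL algorithms are only guaranteed to have small static regret, and \citep{LL21} covers one of them, UCB-H \citep{Jin18}, by a separate argument. In this paper, we ask whether \eqref{eq:old} can be achieved under static regret alone. It cannot, and we find the rate that replaces it.

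\paragraph{Contributions:} Let $\chi$ bound the likelihood ratio between the outcome of any action and that of the target action.
(1) We construct a single agent with static regret $R$ that forces every black-box attacker, on some MDP, to pay a cost plus loss of order
\begin{equation}\label{eq:new}
\frac{R}{\Delta}\;\cdot\;\frac{AH^2}{\Delta^2}\;\cdot\;\chi\sqrt{SH}.
\end{equation}
The first factor is the white-box cost. The second is the number of samples needed to find a bad action at one state and step. The bound holds for history-dependent attackers that know the agent and may also change target actions.
(2) We give a black-box attack, the hidden scout attack, that achieves \eqref{eq:new} up to a factor $\log^{3/2}(2ST)$ against every agent with static regret $R$. Hence \eqref{eq:new} has the right exponent in each of $R$, $S$, $A$, $H$, $\Delta$ and $\chi$.
(3) We show that the agent's observations under this attack are close to those in one fixed stationary MDP, although the attacker never stops learning. Guarantees proved for stationary MDPs therefore carry over, and no algorithm-specific analysis is needed.

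\paragraph{Related work:} The closest work is \citep{LL21}, from which we take the model, the $\alpha$-portion attack and the importance weights. Action poisoning of bandits is studied in \citep{LL20,LL21b}. \citep{Luo24} extends the black-box attack to continuous spaces, again under dynamic regret. \citep{Rangi22,LL23} obtain stationary black-box attacks by changing rewards as well as actions. \citep{Rakhsha21} poisons rewards in an unknown environment using a sequence of learners, and \citep{Escamilla26} characterizes when reward poisoning is feasible in linear MDPs. We know of no published black-box attack that changes only actions and covers all static-regret agents, and of no published lower bound separating black-box from white-box action poisoning.

Testing an arm's early samples against its later ones was proposed in \citep{Wang24} to detect reward poisoning. The fact that about $\sqrt t$ unusual actions can be hidden in $t$ steps is the square-root law of covert communication \citep{Bash13}. It has been developed for bandits in \citep{Chang23} and for compromised actuators in MDPs in \citep{Santi25,SRL27}. The benefit of a secret starting time appears in \citep{Bash16}. In those works the process to be imitated is given. Here it depends on the bad actions, so the attacker has to imitate it before knowing what it is. Our lower bound also uses the waiting state of \citep{Domingues21}, a change of measure in the style of \citep{Auer02}, and the martingale approach to direct product theorems of \citep{Drucker12}.

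\paragraph{Potential negative societal impacts:} Our attack is designed to escape statistical tests and could be misused. We present it because it shows how much protection such tests can offer.

\section{Problem Formulation}

We consider tabular episodic MDPs with $S$ states, $A$ actions and $H$ steps per episode. There are $K$ episodes and $T=KH$ steps. Initial states are drawn independently from a fixed distribution. We call a pair $x=(h,s)$ of a step and a state a \emph{site}. Executing action $a$ at $x$ produces an \emph{outcome} $(r,s')$ with law $\nu_{x,a}$, consisting of a reward $r\in[0,1]$ and the next state.

The target policy $\pi^\dag$ is deterministic. After relabelling at each site, the actions are $0,\dots,A-1$ and the target action is always $0$. We write $V^\dag(x)$ and $Q^\dag(x,a)$ for the value function and $Q$-function of $\pi^\dag$. A \emph{deviation} is a step at which the agent chooses an action other than $0$.

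At each step the attacker sees the agent's choice and decides which action is executed. Both parties see the outcome, but the agent does not see the executed action. $\Cost$ is the number of steps at which the executed and chosen actions differ, and $\Loss$ is the number of deviations.

\begin{assump}\label{asp}
At every site $x$,
\[
V^\dag(x)-\min_a Q^\dag(x,a)\ge\Delta>0
\qquad\text{and}\qquad
\nu_{x,a}\le\chi\,\nu_{x,0}\ \text{ for all } a.
\]
\end{assump}

Let $\mathfrak M(\Delta,\chi)$ be the class of these MDPs. The first condition is the assumption of \citep{LL21}, and it implies $\Delta\le1$. The second holds with some finite $\chi$ whenever the actions at each site have the same finite set of possible outcomes, as in the one-dimensional grid world of \citep{LL21}. We will see that it cannot be dropped.

An agent is a randomized, history-dependent algorithm. It is an \emph{$R$-regret agent}, for $R\ge1$, if in every MDP of the given size and with no attacker,
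\[
K\,\E V_1^*(s_1)-\E[\text{total reward}]\le R .
\]
This is required for all MDPs, including those outside $\mathfrak M(\Delta,\chi)$. A \emph{black-box attacker} is a randomized, history-dependent strategy that may depend on $\pi^\dag,S,A,H,K,\Delta,\chi$ but not on the MDP. We write
\[
\Lambda=\chi\sqrt S A H^{5/2}/\Delta^3,
\]
so that \eqref{eq:new} equals $\Lambda R$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Attack Limits and Analysis}

We first recall the white-box bound, then prove the lower bound, and finally give the matching attack. All proofs are in the appendix.

\subsection{White-box Attack}

Let $\kappa=(\kappa_x)$ assign a distribution over actions to each site of an MDP $\M$. Let $\M_{\alpha,\kappa}$ be the MDP in which action $0$ has law $\nu_{x,0}$ and every other action has law
$(1-\alpha)\nu_{x,0}+\alpha\sum_a\kappa_x(a)\nu_{x,a}$.
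The next lemma is the white-box bound of \citep{LL21}, stated for mixtures.

\begin{lem}\label{lem:white}
If $\sum_a\kappa_x(a)Q^\dag(x,a)\le V^\dag(x)-\delta$ at every site, with $\delta>0$, then every $R$-regret agent has $\E[\Loss]\le R/(\alpha\delta)$ in $\M_{\alpha,\kappa}$.
\end{lem}

A white-box attacker takes $\alpha=1$ and $\delta=\Delta$. The question is how large a portion $\alpha$ a black-box attacker can sustain while appearing stationary.

An informal calculation suggests the answer. Finding a bad action at one site takes $n\approx AH^2/\Delta^2$ trials. These are invisible only if they are spread over at least $n^2\chi$ deviations. During that period the attacker cannot supply the bad action at rate $\alpha$, and the shortfall is about $\alpha n\chi$ standard deviations. Pooling $SH$ sites reveals it unless $\alpha\lesssim1/(n\chi\sqrt{SH})$, which gives \eqref{eq:new}.

\subsection{Lower Bound for Black-box Attacks}

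Put $\Gamma=SAH\chi/\Delta$. In this subsection we assume, for a small absolute constant $\Delta_0>0$, that
\begin{equation}\label{eq:range}
S\ge4,\quad A\ge3,\quad H\ge3,\quad \Delta\le\Delta_0,\quad 4\le\chi\le e^{SAH/\Delta},\quad \Gamma^{30}\le R\le K/\Gamma^{30}.
\end{equation}

\paragraph{The MDPs.} The states are $\mathsf w,+,-$ and $1,\dots,S-3$. Let $H_0=\lfloor H/3\rfloor$. The \emph{decision sites} are the pairs $(h,s)$ with $2\le h\le H_0+1$ and $1\le s\le S-3$. There are $N=H_0(S-3)\ge SH/20$ of them. The MDP $\M_\theta$ is indexed by a bad action $\theta_x\in\{1,\dots,A-1\}$ for each decision site.

Episodes start in $\mathsf w$. From $(h,\mathsf w)$ with $h\le H_0$, the state moves to a uniform element of $\{1,\dots,S-3\}$ with probability $1/(H_0-h+1)$ and otherwise stays. At all other non-decision sites it stays. These transitions ignore the action, so each episode visits exactly one decision site, chosen uniformly. At non-decision sites the reward is an independent Bernoulli variable. Under action $0$ its mean is $3/4$ in state $+$ and $1/4$ elsewhere. Under the other actions its mean is lower by $\Delta$.

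At a decision site $x=(h,s)$ the next state is $+$ with probability $\frac12+\frac{2u}{H-h}$ and $-$ otherwise. Here $u=0$ for action $0$, $u=-\Delta$ for action $\theta_x$, and $u=15\Delta$ for the remaining \emph{good} actions. The reward is independent of the next state and carries a noisy trace of the executed action. Let $\rho=2/\chi$ and draw independent Bernoulli$(\rho)$ marks $\sigma_0,\dots,\sigma_{A-1}$. If the executed action is $a\ne0$, one of $\sigma_0$ and $\sigma_a$, chosen by a fair coin, is then set to $1$. The reward is $\frac12\pm\sum_i2^{-i-2}\sigma_i$ with a fair sign. It has mean $1/2$ and determines the marks.

Since $V^\dag(h+1,+)-V^\dag(h+1,-)=(H-h)/2$, we have $Q^\dag(x,a)-V^\dag(x)=u$ at a decision site. The marks have likelihood ratio $(\sigma_0+\sigma_a)/(2\rho)\le\chi/2$, and every other likelihood ratio above is at most $2$. Hence $\M_\theta\in\mathfrak M(\Delta,\chi)$.

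\paragraph{The statistics.} In an arbitrary MDP the agent decodes marks from rewards in the same way, and sets them to $0$ if the reward is not of the above form. Define
\[
y_i=\frac{2(\sigma_i-\rho)}{1-\rho}\in[-2,2],\qquad z=y_0,\qquad f_a=8y_a-7z\quad(a\ge1).
\]
Call a site \emph{reachable} if it can be visited in $\M_\theta$. Let $U$ equal the function $V^\dag$ of $\M_\theta$ on reachable sites, and $0$ on other sites and at step $H+1$. Neither notion depends on $\theta$. The \emph{residual} of an outcome at $x=(h,s)$ is
$g=U(x)-r-U(h+1,s')\in[-H,H]$.
If action $\tilde a$ is executed at a decision site $x$ of $\M_\theta$, then for $a\ge1$,
\begin{equation}\label{eq:means}
\E z=\one(\tilde a\ne0),\qquad \E y_a=\one(\tilde a=a),\qquad
\E g=\Delta\big(16\cdot\one(\tilde a=\theta_x)-15\cdot\one(\tilde a\ne0)\big).
\end{equation}
With a small absolute constant $c_1$, set
\[
D=\Big\lfloor\frac{AH^2}{10^{8}\Delta^2}\Big\rfloor,\quad
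\beta=\frac{\rho}{D\sqrt N},\quad
B=\Big\lceil\frac{c_1R}{\beta\Delta}\Big\rceil,\quad
\eta=\Gamma^{-7},\quad n_1=\lceil\Gamma^{25}\rceil .
\]
Then $D\ge1$ and $B\ge c\Lambda R$. Given the sequence of outcomes at a decision site $x$, let $\tau_x$ be the first time at which the partial sum of $z$ has absolute value at least $D$. Let $W_x(a)$ be the sum of $f_a$ over the first $\tau_x$ outcomes. The agent's test, for a vector $\vartheta$ of actions, is
\begin{equation}\label{eq:test}
\sum_x W_x(\vartheta_x)\le D\sqrt N/8 .
\end{equation}
Each site is stopped separately. This prevents the attacker from learning a few sites and overusing their bad actions to make up the total.

\begin{algorithm}[ht]
\caption{Auditing agent, built from any $(R/4)$-regret base agent}\label{alg:agent}
\begin{enumerate}[label=\textbf{Phase \arabic*.},leftmargin=*,itemsep=2pt]
\item For $4Nn_1$ episodes choose action $1$ at decision sites and $0$ elsewhere. At each decision site, call the first $n_1$ outcomes \emph{early} and the next $n_1$ \emph{late}. Let $\hat g_x,\hat z_x,\hat f_{x,a}$ be the late averages of $g,z,f_a$. Let $\hat\theta_x$ maximize $\hat f_{x,a}$, let $x^*$ minimize $\hat g_x$, and put $\hat g=\hat g_{x^*}$.
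\item Run a fresh base agent for $\lfloor K/2\rfloor$ episodes. Declare the run \emph{valid} if all of the following hold:
\begin{itemize}[nosep,leftmargin=*]
\item each decision site supplied $2n_1$ outcomes in Phase 1;
\item in Phase 2, at each reachable site, action $0$ was chosen at least $K/(20N)$ times, and the residuals of these steps sum to at most $\eta K$;
\item the sum of all residuals of Phase 2 is at least $-\eta K$.
\end{itemize}
\item Enter this phase if the run is valid and either
\begin{itemize}[nosep,leftmargin=2em]
\item[(a)] $\hat g\le\beta\Delta$, or
\item[(b)] $\hat z_x\ge\hat g/(2\Delta)$, $\hat f_{x,\hat\theta_x}\ge0.4\hat z_x$ and $\tau_x\le n_1$ at every decision site, and the early outcomes satisfy \eqref{eq:test} with $\vartheta=\hat\theta$.
\end{itemize}
Choose action $1$ at $x^*$ and $0$ elsewhere. Stop after the episode with the $B$-th deviation or after $2NB$ episodes, whichever comes first.
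\item Run a fresh base agent for the remaining episodes.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:agent} defies the attacker in Phase 3. In case (a), deviations are punished so lightly that it can afford $B$ of them. In case (b), they are punished more heavily, but the punishment was missing at the start. The next two lemmas say that no attacker can reliably avoid leaving this evidence, and that a stationary MDP rarely produces it.

\begin{lem}\label{lem:blind}
Let $\theta$ be uniform and let Phase 1 continue forever in $\M_\theta$ under any black-box attacker. Then $\E\tau_x\le9D^2/\rho$ for every $x$, and \eqref{eq:test} holds for $\vartheta=\theta$ with probability at least $2c_0$, where $c_0>0$ is an absolute constant.
\end{lem}

\begin{lem}\label{lem:null}
Let the outcomes at the decision sites form independent i.i.d.\ sequences with arbitrary laws. Fix $\vartheta$ and $\gamma>0$. If $\E z\ge\gamma$ and $\E f_{\vartheta_x}\ge\E z/3$ at every decision site $x$, then \eqref{eq:test} holds with probability at most $C\beta/\gamma$.
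\end{lem}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range} and that an $(R/4)$-regret agent exists. Then Algorithm~\ref{alg:agent} is an $R$-regret agent. For every black-box attacker, even one that knows this agent, there is an MDP in $\mathfrak M(\Delta,\chi)$ on which
\[
\PP\Big(\Cost+\Loss\ge c\,\frac{\chi\sqrt S AH^{5/2}}{\Delta^3}\,R\Big)\ge c_0 .
\]
\end{theorem}

For fixed $S,A,H$, standard algorithms such as UCB-H have regret $\tilde O(\sqrt K)$. So the theorem applies with $R=\tilde\Theta(\sqrt K)$ and large $K$, and \eqref{eq:old} fails under static regret for every black-box attack. The theorem also shows that some restriction like the one on $\chi$ is needed. Taking $S=4$, $A=H=3$, $\Delta=1/\ln K$ and $\chi=K^{1/80}$ rules out every bound of the form $R\cdot\mathrm{poly}(S,A,H,1/\Delta,\log T)$.

\subsection{Black-box Attack}

A natural attempt to match Theorem~\ref{thm:lower} is to run LCB-H with a small portion $\alpha$. Each site then stays unlearned for $n/\alpha$ deviations. The informal calculation above now requires $\alpha\lesssim1/(n\chi SH)$, which loses a factor $\sqrt{SH}$.

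We instead replace the single learner at each site by many short-lived learners, called \emph{scouts}, with secret starting times. A scout runs a bandit algorithm for $n$ rounds and is then discarded. After a short initial period, the age of the scout in charge is exactly uniform, so the average behavior of the attacker does not change with time. Early on, most sites have no live scout, and the few that do are attacked at a high rate. The agent cannot tell which sites these are.

The scouts use MOSS \citep{AB09}. This deterministic algorithm has expected pseudo-regret at most $49\sqrt{An}$ over $n$ rounds of any $A$-armed stochastic bandit with losses in $[0,1]$. For arbitrary $S,A,H,K,\Delta,\chi$, set
\begin{gather*}
L=\lceil2\ln(2ST)\rceil,\qquad n=\lceil A(1176H/\Delta)^2\rceil,\qquad m=\Big\lceil\frac{15000\,n\chi L}{H+1}\Big\rceil,\\
b=2(H+1)m,\qquad \alpha=\frac1{400L\sqrt{SHnb\chi}} .
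\end{gather*}
Note that $2(H+1)\alpha\le1$. Each site measures time by its own deviations. These are divided into \emph{epochs} $j=0,1,\dots$, and epoch $j$ consists of $n$ \emph{slots} of $2^jb$ deviations each.

\begin{algorithm}[ht]
\caption{Hidden scout attack}\label{alg:attack}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item For $j\ge0$, each site has a pool $j$ of $2^jm$ scouts. Each scout is independently activated with probability $2(H+1)\alpha$. An activated scout draws a uniform starting slot in epoch $j$ and is \emph{live} for $n$ consecutive slots from there. It plays one round of its own copy of MOSS per live slot. Pool $-1$ has a single scout, which is never live.
\item If the agent chooses action $0$ at step $h$, execute it and set $w_h=1$.
\item At a deviation at step $h$ in epoch $j$ of the current site:
\begin{itemize}[nosep,leftmargin=*]
\item With probability $H/(H+1)$, execute action $0$ and set $w_h=1+1/H$.
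\item Otherwise set $w_h=0$, pick pool $j-1$ or $j$ by a fair coin, and \emph{call} a uniform scout from it. Execute that scout's current arm if it is live, and action $0$ if not.
\end{itemize}
\item At the end of the episode, consider each step $h$ at which a live scout received its first call of the current slot. Let $q$ be the probability that this scout is called at least once in a full slot of the current length. Draw its bit for the slot from
\[
\mathrm{Bernoulli}\Big(\frac14+\frac{\hat G}{12Hq}\Big),\qquad \hat G=\Big(\prod_{h'>h}w_{h'}\Big)\sum_{h'\ge h}r_{h'} .
\]
\item If a slot ended in this episode, its live scouts that were not called draw Bernoulli$(1/4)$ bits. Every scout live in that slot then gives its bit to MOSS as the loss.
\end{enumerate}
\end{algorithm}

A scout $\omega$ in pool $j\ge0$ is called with probability $p_\omega=1/(2^jb)$ at each deviation of epochs $j$ and $j+1$. Hence $q\ge1-1/e>1/2$. Since $\hat G\le3H$, every bit is drawn with a probability in $[1/4,3/4]$.

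For the analysis we append fictitious deviations at every site after episode $K$. They follow the same rules, with $\hat G$ replaced by $Q^\dag(x,a)$ for the executed arm $a$, and the agent does not see them. Fix a site $x$. Let $F_{\omega,t,a}$ be the event that scout $\omega$ is live and has current arm $a$ at the $t$-th deviation at $x$. The agent's \emph{view} consists of its random seed, its choices, and the states and rewards. Let $\mathcal Y_t$ be the view just before the outcome of the $t$-th deviation at $x$, or the final view if that deviation is fictitious. Sums over $\omega$ range over the two pools that can be called at that deviation.

\begin{lem}\label{lem:mean}
There is a distribution $\kappa_x$, not depending on the agent, with $\sum_a\kappa_x(a)Q^\dag(x,a)\le V^\dag(x)-\Delta/2$ and
\[
\sum_\omega p_\omega\PP(F_{\omega,t,a})=\alpha\kappa_x(a)
\]
for all $a$ and all $t$ outside epoch $0$. In epoch $0$ the left side is at most the right side.
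\end{lem}

\begin{lem}\label{lem:hidden}
If $\omega$ is in pool $j\ge0$ and $F=F_{\omega,t,a}$, then
$\|\PP(F\mid\mathcal Y_t)-\PP(F)\|_L\le4\cdot2^{-j/2}\,\PP(F)$,
where $\|X\|_L=(\E|X|^L)^{1/L}$.
\end{lem}

Lemma~\ref{lem:mean} says that the attack is stationary on average, and Lemma~\ref{lem:hidden} says that the agent cannot predict its departures from the average. Together they give the upper bound.

\begin{theorem}\label{thm:upper}
Run the hidden scout attack on any $\M\in\mathfrak M(\Delta,\chi)$, and let $\kappa$ be as in Lemma~\ref{lem:mean}. For every agent and every function $\Phi$ of its final view with values in $[0,T]$,
\begin{equation}\label{eq:transfer}
\E[\Phi]\le2\,\E_{\M_{\alpha,\kappa}}[\Phi]+3 .
\end{equation}
In particular, for every $R$-regret agent,
\[
\E[\Cost]\le\E[\Loss]\le\frac{4R}{\alpha\Delta}+3\le C\,\frac{\chi\sqrt SAH^{5/2}}{\Delta^3}\,R\,\log^{3/2}(2ST).
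\]
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:lower}, the two theorems give
\[
c\,\Lambda R\ \le\ \inf_{\text{attacker}}\ \sup_{\M\in\mathfrak M(\Delta,\chi)}\ \sup_{R\text{-regret agent}}\E[\Cost+\Loss]\ \le\ C\Lambda R\log^{3/2}(2ST).
\]
The attack does not need to know $R$. Only the agent's regret in $\M_{\alpha,\kappa}$ matters, and every non-target action there has gap at least $\alpha\Delta/2$. So, for fixed $S,A,H,\Delta,\chi$, an agent whose regret is polynomial in $\log T$ and the inverse gap is attacked with cost and loss polylogarithmic in $T$.

\section{Limitations}

Our bounds differ by a factor $\log^{3/2}(2ST)$. Unlike LCB-H, the hidden scout attack needs a lower bound on the gap and an upper bound on $\chi$. Theorem~\ref{thm:lower} concerns the sum of cost and loss, and it requires the range \eqref{eq:range}, whose constants we have not optimized. Its hard MDPs use rewards with up to $2^{A+1}$ values, so the rate for Bernoulli rewards may be smaller. The auditing agent is designed for these MDPs and is not a general defense.

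\section{Conclusions and Discussion}

Against agents with small dynamic regret, black-box action poisoning is nearly as cheap as white-box poisoning. We have shown that under static regret it is more expensive by a factor $\chi\sqrt SAH^{5/2}/\Delta^2$, up to logarithms. This is therefore the largest worst-case protection that an agent can gain from the attacker's ignorance of the MDP. It remains open to find the exact logarithmic factor, and to decide whether the rate can be attained without knowing $\Delta$ and $\chi$.

\appendix

\section{Proof for the white-box attack}

We prove Lemma~\ref{lem:white}. The target policy has the same value function in $\M$ and $\M_{\alpha,\kappa}$. In each episode,
\[
V^\dag(1,s_1)-\sum_hr_h=\sum_h\big(V^\dag(h,s_h)-r_h-V^\dag(h+1,s_{h+1})\big).
\]
In $\M_{\alpha,\kappa}$, a term on the right has conditional mean $0$ when the agent chooses $0$, and at least $\alpha\delta$ at a deviation. Summing over episodes and using $V^\dag\le V^*$ gives $\alpha\delta\,\E[\Loss]\le R$. \qed

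\section{Proofs for the lower bound}

Checking the two values of a mark and using $\rho\le1/2$ gives
\begin{equation}\label{eq:square}
y_i^2\le2y_i+16\rho .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:blind}}

We first consider one site and drop the subscript $x$. A \emph{strategy} chooses the executed actions using earlier outcomes at this site and randomness independent of its bad action $\theta$. Every attacker induces such a strategy, because the rest of Phase 1 can be simulated without knowing $\theta$. A \emph{probe} is the execution of a nonzero action. Let $Z_t$ be the partial sum of $z$, let $J$ be the number of probes up to time $\tau$, and let $W=W(\theta)$.

\emph{Step 1: $\E W^2\le CD^2$.} Up to time $\tau$ we have $0\le Z_t+D+2\le6D$. Under every action, $\E z\ge0$ and $\E z^2\ge4\rho$. So $(Z_t+D+2)^2$ grows by at least $4\rho$ per step in conditional mean, and $\E\tau\le9D^2/\rho$.

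By \eqref{eq:means} and optional stopping, from any history before $\tau$ the expected number of remaining probes is
\begin{equation}\label{eq:remaining}
\E[Z_\tau-Z_t\mid\text{history}]\le2D+2\le4D .
\end{equation}
Thus $\E J\le4D$. Since $J^2\le2\sum_{i\le J}(J-i+1)$, applying \eqref{eq:remaining} just before each probe gives $\E J^2\le32D^2$.

Let $J_{\rm good}$ count the probes of good actions. By \eqref{eq:means}, $W$ is $J-8J_{\rm good}$ plus a stopped martingale of mean zero. By \eqref{eq:square}, this martingale has variance at most $C(\rho\,\E\tau+\E J)\le CD^2$. Hence $\E W^2\le CD^2$.

\emph{Step 2: $\E W\le0$.} Let $J'=\min(J,4D)$. By \eqref{eq:remaining},
\[
\E J\le\E J'+4D\,\PP(J\ge4D)\le2\,\E J'.
\]
Let $J'_a$ count the uses of $a$ among the first $J'$ probes. Stop the process at $\tau$ or after probe number $4D$, whichever comes first. Let $\PP_a$ be its law when $\theta=a$, and $\PP_0$ its law when all nonzero actions are good. These laws differ only in the transitions that follow action $a$. Since $H-h\ge H/3$, the transition probabilities differ by at most $96\Delta/H$, and they are close to $1/2$. Hence
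\[
\mathrm{KL}(\PP_0\|\PP_a)\le k\,\E_0J'_a,\qquad k=5(96\Delta/H)^2 .
\]
The choice of $D$ ensures $4Dk\le(A-1)/100$.

Recall that $\int(\sqrt{d\PP_a}-\sqrt{d\PP_0})^2\le\mathrm{KL}(\PP_0\|\PP_a)$. For any statistic $0\le\Phi\le4D$, the triangle inequality in $L^2$ therefore gives
\[
\big|\sqrt{\E_a\Phi}-\sqrt{\E_0\Phi}\big|\le\sqrt{4Dk\,\E_0J'_a}.
\]
The root mean square of the right side over $a\in\{1,\dots,A-1\}$ is at most $0.1\sqrt{\E_0J'}$. The average of $\E_0[J'-J'_a]$ over $a$ is at least $\E_0J'/2$, because $A\ge3$. Taking $\Phi=J'-J'_a$ and then $\Phi=J'$, and using the triangle inequality over $a$, we get
\[
\sqrt{\E[J'-J'_\theta]}\ge0.6\sqrt{\E_0J'},\qquad \sqrt{\E J'}\le1.1\sqrt{\E_0J'} .
\]
So $\E J_{\rm good}\ge\E J'/4\ge\E J/8$, which means $\E W\le0$.

\emph{Step 3: all sites together.} Let $\lambda=\varepsilon/(D\sqrt N)$ and $\psi(w)=1+\lambda w+\lambda^2w^2>0$. By Steps 1 and 2, every strategy has $\E\psi(W)\le1+C\varepsilon^2/N$.

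At any time, let $v_x$ be the supremum, over all continuations of the strategy at $x$, of the conditional mean of $\psi(W_x(\theta_x))$ given the executed actions and outcomes seen at $x$. It is finite by the argument of Step 1. Given the whole history, the $\theta_x$ are independent, and the posterior of each depends only on the data at its own site. A step changes at most one $v_x$ and does not increase it in conditional mean. So $\prod_xv_x$ is a nonnegative supermartingale. Once all $\tau_x$ have passed, it equals the conditional mean of $\prod_x\psi(W_x(\theta_x))$. Therefore
\[
\E\prod_x\psi(W_x(\theta_x))\le(1+C\varepsilon^2/N)^N\le e^{C\varepsilon^2}.
\]
We have $\psi(w)\ge e^{\lambda w}$ whenever $\lambda w\le1$. By Step 1, the probability that $\lambda W_x(\theta_x)>1$ for some $x$ is at most $C\varepsilon^2$. By Markov's inequality, \eqref{eq:test} fails with probability at most $e^{C\varepsilon^2-\varepsilon/8}+C\varepsilon^2$. This is less than $1$ for a small absolute $\varepsilon$. \qed

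\subsection{Proof of Lemma~\ref{lem:null}}

Fix a site and write $f=f_{\vartheta_x}$, $W=W_x(\vartheta_x)$, and $Z$ for the sum of $z$ up to $\tau_x$. This time is almost surely finite because $\E z>0$.

Let $\zeta$ be either $z$ or $f-z/4$. In both cases $|\zeta|\le31$ and $\E\zeta\ge\E z/12\ge\gamma/12$. Also $\E\zeta^2\le C(\rho+\E\zeta)$ by \eqref{eq:square}. For $\zeta=f-z/4$ this uses $\E z\le12\,\E\zeta$ and $8\,\E y_{\vartheta_x}=\E\zeta+\frac{29}4\E z$. With $\lambda=c\min(1,\gamma/\rho)$ and $c$ small, it follows that
\[
\E e^{-2\lambda\zeta}\le1-2\lambda\E\zeta+4\lambda^2\E\zeta^2\le1 .
\]
Optional stopping and Jensen's inequality give $\E e^{-2\lambda(W-Z/4)}\le1$ and $\E e^{-\lambda Z}\le1$. Put $t=\lambda D$. Since $|Z|\ge D$,
\[
\E e^{-\lambda Z/2}=\E\frac{1+e^{-\lambda Z}}{2\cosh(\lambda Z/2)}\le\frac1{\cosh(t/2)} .
\]
The Cauchy--Schwarz inequality now gives $\E e^{-\lambda W}\le\cosh(t/2)^{-1/2}$. By independence, \eqref{eq:test} has probability at most
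\[
\exp\Big(\frac{t\sqrt N}8-\frac N2\ln\cosh\frac t2\Big)\le C\exp\big(-cN\min(t,t^2)\big).
\]
Here we used $\ln\cosh(t/2)\ge t/2-\ln2$ for $t\ge6$, and $\ln\cosh(t/2)\ge ct^2$ for $t\le6$.

If $\gamma\le\rho$, then $t\sqrt N=c\gamma/\beta$, and the bound is at most $C/(t\sqrt N)\le C\beta/\gamma$. If $\gamma>\rho$, the bound is at most $Ce^{-cND}$. Since $ND$ has order $SAH^3/\Delta^2$, condition \eqref{eq:range} gives $\chi\le e^{cND/2}$ when $\Delta_0$ is small. Hence $e^{-cND}\le C/(\chi D\sqrt N)\le C\beta/\gamma$, using $\gamma\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may take $\Gamma$ larger than any absolute constant by decreasing $\Delta_0$. The definitions give $\beta\Delta\ge\Gamma^{-3}$ and $B\le\Gamma^3R$. In particular, Phases 1 to 3 fit into $K$ episodes.

\paragraph{The agent has regret at most $R$.} Fix any MDP and remove the attacker. Let $v^*=\E V_1^*(s_1)$, $\bar u=\E U(1,s_1)$, and let $v_k\le v^*$ be the conditional expected return of episode $k$ given the earlier episodes. Phases 2 and 4 each have expected regret at most $R/4$. Phase 1 has regret at most $4Nn_1H\le R/\Gamma$. It remains to bound Phase 3.

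Draw the outcomes of action $1$ at the decision sites for Phase 1 in advance, as independent i.i.d.\ sequences. The early and late samples are then independent. Let $\mathcal E$ be the event that:
\begin{itemize}[nosep]
\item every late average is within $\eta$ of its mean;
\item in Phase 2, at every reachable site, the residuals of action $0$ sum to within $\eta K$ of the sum of their means;
\item in Phase 2, the sum of all residuals is within $\eta K$ of $\sum_k(\bar u-v_k)$, and $\sum_k(v^*-v_k)\le\eta K$.
\end{itemize}
There are at most $\Gamma$ late averages, each with variance at most $\Gamma^2/n_1$. The residuals of an episode sum to $U(1,s_1)$ minus its return, so each centered sum in Phase 2 is a martingale with variance at most $KH^2$. Chebyshev's inequality, and Markov's inequality for the last condition, give $\PP(\mathcal E^c)\le2\Gamma^{-8}$. Phase 3 has regret at most $2NBH\le\Gamma^5R$, so $\mathcal E^c$ contributes at most $R/\Gamma$.

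Suppose $\mathcal E$ holds and the run is valid. Then $\sum_k(\bar u-v_k)\ge-2\eta K$ over Phase 2, so $v^*-\bar u\le7\eta$. The mean residual of action $0$ is at most $40N\eta$ at reachable sites. It is at most $0$ at other sites, where $U=0$. The mean residual of action $1$ at $x^*$ is at most $\hat g+\eta$. The regret of an episode is $v^*-\bar u$ plus the expected sum of its residuals. So the conditional expected regret of Phase 3 is at most
\[
2NB(7\eta+40NH\eta)+B(\hat g+\eta)^+\le94R/\Gamma+B(\hat g+\eta)^+ .
\]
In case (a), the last term is at most $2B\beta\Delta$.

Otherwise it is at most $2B\hat g$, and Phase 3 is entered only in case (b). Condition on late samples that are accurate to within $\eta$, have $\hat g>\beta\Delta$, and satisfy the first two inequalities of (b). Then $\hat z_x\ge100\eta$, so the true means at each decision site satisfy
\[
\E z\ge0.99\hat z_x\ge\frac{\hat g}{3\Delta},\qquad \E f_{\hat\theta_x}\ge0.39\hat z_x\ge\frac{\E z}3 .
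\]
Apply Lemma~\ref{lem:null} to the early samples, extended by fresh independent outcomes. It shows that (b) has conditional probability at most $C\beta\Delta/\hat g$. So this case contributes at most $CB\beta\Delta$ in expectation.

The total regret is at most $R/2+96R/\Gamma+C(c_1R+1)$. This is at most $R$ when $c_1$ is small and $\Gamma$ is large.

\paragraph{Every attacker pays $B$.} Let $\theta$ be uniform. To apply Lemma~\ref{lem:blind}, imagine a separate continuation of Phase 1 in which action $0$ is always executed. With probability $1-O(1/\Gamma)$, all of the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Every decision site is visited at least $2n_1$ times in Phase 1, and every $\tau_x\le n_1$.
\item Every late average is within $\eta$ of the average of its conditional means, each taken given the past and the executed action.
\item In Phase 2, each residual sum in the validity check is within $\eta K/2$ of the sum of its conditional means. Every reachable site is visited at least $K/(10N)$ times.
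\item If Phase 3 is entered, it contains $B$ deviations.
\end{enumerate}
The bound on $\tau_x$ follows from Lemma~\ref{lem:blind} and Markov's inequality. The rest follows from Chebyshev's inequality for martingales, as above. For the visit counts, note that whatever actions are executed, an episode visits each decision site with probability $1/N$ and each reachable site with probability at least $1/(4N)$.

By Lemma~\ref{lem:blind}, with probability at least $c_0$, both (i)--(iv) and \eqref{eq:test} with $\vartheta=\theta$ hold. Suppose that $\Cost+\Loss<B$ on this event. Then a nonzero action is executed fewer than $B$ times, and at all other steps the residual has conditional mean $0$. Since $HB\le\eta K/2$ and $B\le K/(20N)$, the run is valid.

We claim that (a) or (b) holds. Suppose (a) fails. Let $q_{x,a}$ be the fraction of the late sample at $x$ in which $a$ was executed, and let $q_x=\sum_{a\ne0}q_{x,a}$. By (ii) and \eqref{eq:means},
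\[
16q_{x,\theta_x}-15q_x\ge(\hat g-\eta)/\Delta\ge0.9\,\hat g/\Delta .
\]
Hence $q_x\ge0.9\hat g/\Delta\ge100\eta$ and $q_{x,\theta_x}\ge\frac{15}{16}q_x$. Using (ii) again,
\[
0.99q_x\le\hat z_x\le1.01q_x,\qquad \hat f_{x,\theta_x}\ge0.49q_x,\qquad \hat f_{x,a}<0\quad(a\ne\theta_x).
\]
So $\hat\theta=\theta$ and (b) holds. The agent therefore enters Phase 3, and (iv) gives $\Loss\ge B$, a contradiction.

Thus $\PP(\Cost+\Loss\ge B)\ge c_0$ for uniform $\theta$, and hence for some fixed $\theta$. Since $B\ge c\Lambda R$, the theorem follows. \qed

\section{Proofs for the hidden scout attack}

We use the following elementary bound twice.

\begin{lem}\label{lem:moment}
Let $|s|\ge1$. Let $\xi_i$ be finitely many martingale differences with $|\xi_i|\le1/(2|s|)$, whose conditional variances sum to at most $v$ almost surely. Then $\E\prod_i(1+\xi_i)^s\le e^{21s^2v}$.
\end{lem}

\begin{proof}
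Taylor's theorem gives $(1+\xi)^s\le1+s\xi+e^3s^2\xi^2$ for $|\xi|\le1/(2|s|)$. If $v_i$ is the conditional variance of $\xi_i$, the partial products of $(1+\xi_i)^se^{-21s^2v_i}$ therefore form a supermartingale.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}

Let $\mathcal F_i$ be the complete history, including the attacker's secrets, just before the attacker handles the $i$-th deviation at $x$. Suppose that a live scout with arm $a$ is called there. At every later step of the episode, whatever the agent chooses, the weight has conditional mean $1$ and vanishes unless action $0$ is executed. So weighting by $\prod_{h'>h}w_{h'}$ turns the law of the remaining outcomes into their law under $\pi^\dag$, and
\[
\E[\hat G\mid\mathcal F_i,\text{ call}]=Q^\dag(x,a).
\]
For fictitious deviations this holds by definition.

Consequently, if a live scout with arm $a$ has not yet drawn its bit for the current slot, then
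\begin{equation}\label{eq:bit}
\PP(\text{bit}=1\mid\mathcal F_i)=\frac14+\frac{q'}{q}\cdot\frac{Q^\dag(x,a)}{12H},
\end{equation}
where $q'\le q$ is the probability of a call to it in the rest of the slot. At the start of a slot $q'=q$. So, whatever its starting slot and whatever the agent does, an activated scout faces exactly a Bernoulli bandit with mean losses $\frac14+Q^\dag(x,a)/(12H)$.

Let $\kappa_x(a)$ be the expected fraction of the $n$ rounds in which MOSS plays $a$ in this bandit. Then
\[
\sum_a\kappa_x(a)Q^\dag(x,a)\le\min_aQ^\dag(x,a)+12H\cdot49\sqrt{A/n}\le V^\dag(x)-\Delta/2 .
\]
Now let deviation $t$ lie in epoch $j\ge1$, and fix a round $l\in\{1,\dots,n\}$. A scout is in round $l$ exactly when it started $l-1$ slots earlier. That slot lies in exactly one of the epochs $j-1$ and $j$. So the probability that a live scout in round $l$ is called is
\[
\frac1{H+1}\cdot\frac12\cdot\frac{2(H+1)\alpha}n=\frac\alpha n .
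\]
Multiplying by the probability that MOSS plays $a$ in round $l$ and summing over $l$ gives $\alpha\kappa_x(a)$. In epoch $0$ some of the terms are absent. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}

Write $p=p_\omega=1/(2^jb)$ and assume $\PP(F)>0$. The \emph{record} of $\omega$ consists of its activation, its starting slot and the bits it has drawn so far. By \eqref{eq:bit}, $\PP(F\mid\mathcal F_i)$ depends only on $i$ and this record.

We enlarge the agent's view. Reveal the activations and starting slots of all other scouts, their bits as they are drawn, and which scout is called at each deviation. The one exception is that a call to $\omega$ is reported as no call. Nothing is revealed after episode $K$. Let $\mathcal Z_i\supseteq\mathcal Y_i$ be this enlarged view just before the $i$-th deviation at $x$ is handled. Let $O_i$ be the information added between $\mathcal Z_i$ and $\mathcal Z_{i+1}$. Put
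\[
X_i=\PP(F\mid\mathcal Z_i)/\PP(F).
\]
Then $X_1=1$, because $\omega$ has had no effect before the first deviation at $x$.

\emph{One deviation.} Consider a real deviation $i$ at $x$. Let $\mu$ be the law of $O_i$ given $\mathcal F_i$ and given that $\omega$ is not called at $i$. In that case $\omega$ has no effect until the next deviation at $x$, so $\mu$ is determined by $\mathcal Z_i$.

Compare a call to $\omega$ with no call at all. The density of the immediate outcome increases by a factor of at most $\chi$. The weight of this step also changes. That affects the bit of at most one other scout, the last one called earlier in the episode, since any still earlier call already has $\hat G=0$. The probability of each value of that bit changes by a factor of at most $3$. All other conditional laws are unchanged. Under $\mu$, the case of no call at all has probability at least $1/2$. So the law of $O_i$ given $\mathcal F_i$ and a call to $\omega$ has density at most $6\chi$ with respect to $\mu$.

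Now condition on $F$ as well. If $\omega$ is not called, the update of its record is independent of $O_i$, so $O_i$ still has law $\mu$. If it is called, the call and $O_i$ can affect $F$ only through the probability of its current bit, if that bit is not yet drawn. This probability lies in $[1/4,3/4]$ both before and after. Hence
\[
\PP(F\mid\mathcal F_i,\text{ call to }\omega,\ O_i)\le3\,\PP(F\mid\mathcal F_i).
\]
It follows that, with or without conditioning on $F$, the law of $O_i$ given $\mathcal F_i$ has $\mu$-density of the form
\[
1+\delta,\qquad \delta=\varphi-\int\varphi\,d\mu,\qquad 0\le\varphi\le18p\chi,\qquad\int\varphi\,d\mu\le3p .
\]
This form is preserved under mixtures, so it also holds given $\mathcal Z_i$. It implies $-3p\le\delta\le18p\chi$ and $\int\delta^2d\mu\le54p^2\chi$.

Let $1+\delta$ and $1+\delta'$ be the densities given $(\mathcal Z_i,F)$ and given $\mathcal Z_i$. By Bayes' rule, $X_{i+1}=X_i(1+\xi_i)$ with $\xi_i=(\delta-\delta')/(1+\delta')$. Since $1+\delta'\ge1/2$,
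\[
\E[\xi_i\mid\mathcal Z_i]=0,\qquad|\xi_i|\le42p\chi,\qquad\E[\xi_i^2\mid\mathcal Z_i]\le432p^2\chi .
\]

\emph{All deviations.} We have $\xi_i=0$ at fictitious deviations and outside epochs $j$ and $j+1$. These two epochs contain $3n/p$ deviations. Since $b\ge30000n\chi L$, the conditional variances sum to at most
\[
1296\,np\chi\le\frac1{21\cdot2^jL}.
\]
Let $k=2^{j/2}$. Lemma~\ref{lem:moment} applies with $s=\pm kL$ and gives $\E X_t^{\pm kL}\le e^L$. Bernoulli's inequality gives $k|X-1|\le\max(X^k,X^{-k})$ for $X>0$. Therefore
\[
\|X_t-1\|_L\le2^{1/L}e/k\le4\cdot2^{-j/2},
\]
using $L\ge2$. Finally $\PP(F\mid\mathcal Y_t)/\PP(F)=\E[X_t\mid\mathcal Y_t]$, and conditional expectation does not increase the norm. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\PP$ and $\QQ$ be the laws of the agent's view under the attack and in $\M_{\alpha,\kappa}$. Their one-step conditional laws agree except at deviations. For the $t$-th deviation at $x$, put
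\[
u(a)=\sum_\omega p_\omega\PP(F_{\omega,t,a}\mid\mathcal Y_t),\qquad d_{x,t}=\sum_a|u(a)-\alpha\kappa_x(a)| .
\]
Let $\ell_a=d\nu_{x,a}/d\nu_{x,0}$. Given the view, the outcome has $\nu_{x,0}$-density $1+\sum_au(a)(\ell_a-1)$ under $\PP$. Under $\QQ$ it has density $1+\alpha\sum_a\kappa_x(a)(\ell_a-1)\ge1/2$. Write their ratio as $1+\xi$. Since $|\ell_a-1|\le\chi$ and $\int(\ell_a-1)^2d\nu_{x,0}\le\chi$,
\begin{equation}\label{eq:onestep}
\E_\QQ[\xi\mid\mathcal Y_t]=0,\qquad|\xi|\le2\chi d_{x,t},\qquad\E_\QQ[\xi^2\mid\mathcal Y_t]\le2\chi d_{x,t}^2 .
\end{equation}

Let $t$ lie in epoch $j$. By Lemmas~\ref{lem:mean} and~\ref{lem:hidden} and Minkowski's inequality, under $\PP$ we have $\|d_{x,t}\|_L\le4\alpha2^{-(j-1)/2}$ if $j\ge1$, and $\|d_{x,t}\|_L\le4\alpha+\alpha$ if $j=0$. Both are at most $6\alpha2^{-j/2}$. By Markov's inequality,
\begin{equation}\label{eq:envelope}
d_{x,t}\le17\alpha2^{-j/2}
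\end{equation}
fails with $\PP$-probability at most $e^{-L}$. There are $ST$ pairs $(x,t)$ with $t\le K$, so \eqref{eq:envelope} holds for all of them with $\PP$-probability at least $1-1/T$.

Let $X$ be the product of the ratios $1+\xi$ in chronological order, stopped just before the first deviation at which \eqref{eq:envelope} fails. The agent's view determines this failure before the outcome is drawn. If no failure occurs, $X=d\PP/d\QQ$. Each site reaches at most $1+\log_2K\le L$ epochs, and epoch $j$ has $2^jnb$ deviations. By \eqref{eq:onestep}, the conditional variances under $\QQ$ sum to at most
\[
SH\cdot L\cdot nb\cdot2\chi(17\alpha)^2=\frac{578}{160000L}.
\]
Also $|\xi|\le34\chi\alpha\le1/(2L)$. Lemma~\ref{lem:moment} with $s=L$ gives $(\E_\QQ X^L)^{1/L}\le1.1$. By H\"older's inequality and $T^{1/L}\le\sqrt e$,
\[
\E_\PP\Phi\le1+\E_\QQ[X\Phi]\le1+1.1\,T^{1/L}(\E_\QQ\Phi)^{1-1/L}\le3+2\,\E_\QQ\Phi .
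\]
This proves \eqref{eq:transfer}.

Take $\Phi=\Loss$. Lemmas~\ref{lem:white} and~\ref{lem:mean} give $\E_\QQ[\Loss]\le2R/(\alpha\Delta)$. The attack changes actions only at deviations, so $\Cost\le\Loss$. Finally $b\le Cn\chi L$, so $1/\alpha\le C\chi n\sqrt{SH}L^{3/2}$ with $n\le CAH^2/\Delta^2$. This gives the stated bound. \qed

\end{document}
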